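\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\mom}{\mathfrak{m}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

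\title{On the Exact Sensitivity of Diffusion Guidance to Score Estimation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A guided diffusion model evaluates its score networks on states that do not follow the training distribution. It is therefore unclear how small the training error must be for guidance to produce valid samples.

We answer this question for the guided DDPM sampler and arbitrary data with a finite second moment. Let $\gamma\ge1$ be the guidance strength and $w$ the prior probability of the target label. We show that the guided distribution is a mixture whose components do not depend on $\gamma$, and whose mixing law is an inverse Gaussian distribution determined by $\gamma$ and $w$ alone. This gives an explicit function $\Psi_{\gamma,w}$ such that guidance raises the probability of a set from $\rho$ to at most $\Psi_{\gamma,w}(\rho)$. The bound is exact for all $\gamma$, $w$ and $\rho$. We then prove that, under mean squared score error $\varepsilon^2$, the worst-case probability of leaving the target support equals $\Psi_{\gamma,w}(\gamma^2\varepsilon^2/w)$ up to universal constants, and so does the worst-case squared Hellinger error. In particular, guidance breaks down at a threshold located at
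\[
\varepsilon^2\approx\gamma^{-2}\,w^{\gamma^2/(2\gamma-1)} .
\]
Discretization carries no such exponential cost: it suffices to take a number of steps that is nearly linear in the dimension and polynomial in $\gamma$ and $\log(1/w)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models generate data by reversing a noising process with the help of learned score functions \citep{ho2020,song2021}. Their basic theoretical guarantee is very general. For essentially any data distribution, scores that are accurate in $L_2$ yield accurate samples after a number of steps that is nearly linear in the dimension \citep{chen2023,benton2024}.

That guarantee does not cover the way conditional models are usually run. \emph{Diffusion guidance} \citep{dhariwal2021,ho2022} replaces the conditional score by
\[
\gamma\cdot(\text{conditional score})-(\gamma-1)\cdot(\text{unconditional score}),\qquad \gamma>1 .
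\]
The resulting process is no longer the reversal of the noising process. Moderate values of $\gamma$ tend to improve samples, while large values produce distorted ones.

Cao, Wu and Chandramoorthy \citep{cao2026} showed that, with exact scores and fine discretization, guided samples converge to the support of the target class, provided the classes occupy disjoint convex bodies. They inferred that distortion should be attributed to score error or to discretization. They left three problems open: removing convexity, allowing $L_2$ score errors, and describing the guided distribution. They identified distribution shift as the obstacle to the second problem, since the scores are trained under the forward process and used under the guided one. These problems lead to the following question.

\begin{center}
\begin{minipage}{0.8\linewidth}
\itshape
How far can guidance move the sampling distribution, and what score accuracy and how many steps does it require as a result?
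\end{minipage}
\end{center}

\subsection{Main contributions}

We study the stochastic (DDPM) sampler. The classes may overlap, and their supports may be non-convex, unbounded, discrete or low-dimensional. Write $w$ for the prior probability of the target label.

\begin{itemize}
\item \textbf{The guided distribution and its exact worst-case shift.}
The guided distribution is a mixture of components that do not depend on $\gamma$, with an explicit inverse Gaussian mixing law (Theorem~\ref{thm:mixture}). A set of conditional probability $\rho$ therefore has guided probability at most $\Psi_{\gamma,w}(\rho)$, for the function defined in \eqref{eq:Psi}. We show that no smaller function works, for any value of the parameters (Theorem~\ref{thm:profile}).

\item \textbf{Matching upper and lower bounds for score error.}
A mean squared score error $\varepsilon^2$, measured under the training distributions, contributes at most $C\,\Psi_{\gamma,w}(\gamma^2\varepsilon^2/w)$ to the squared Hellinger error and to the probability of leaving the support (Theorem~\ref{thm:upper}). On some data in the plane, an error of this size sends the sample arbitrarily far from the support with probability at least $\frac12\Psi_{\gamma,w}(\gamma^2\varepsilon^2/w)$ (Theorem~\ref{thm:lower}). The transition from success to failure occurs near $\varepsilon^2=\gamma^{-2}w^{\gamma^2/(2\gamma-1)}$. The same power of $w$ limits every method that learns the guided distribution from samples (Corollary~\ref{cor:samples}).

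\item \textbf{Polynomially many steps.}
With $q=1+\gamma\log(1/w)$, the exponential integrator needs only $\widetilde O(\gamma^2q(d+q))$ steps in dimension $d$ (Corollary~\ref{cor:threshold}). The best earlier bound known to us \citep{xu2026} is exponential in $\gamma$ and assumes densities bounded above and below.
\end{itemize}

Thus the two possible causes of distortion named in \citep{cao2026} behave very differently. Discretization error can be removed at polynomial cost. Score error is amplified exponentially in $\gamma$ in the worst case, at a rate that we determine. Our theorems concern DDPM only, and Remark~\ref{rem:ddim} shows that the main inequality is false for the deterministic DDIM sampler.

\subsection{Related works}

\paragraph{Likelihood ratios for guided processes.}
Azangulov et al.\ \citep{azangulov2025} apply It\^o's formula to the log-classifier along the guided SDE, and use it to study classifier confidence and support recovery with exact scores. Exponential weights involving the integrated squared guidance term appear in the Feynman--Kac correctors of \citep{skreta2025} and in the density formula of \citep{jiang2026} for the guided ODE.

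The closest work is by Xu et al.\ \citep{xu2026}. They assume that all conditional densities lie between two constants of ratio $\varrho$ on a common cube. They compute the likelihood ratio between guided SDEs and bound it by $\varrho^{2(\gamma-1)}$. Both their score error and their discretization error are then multiplied by this factor, and the latter is also cubic in the dimension and polynomial in the inverse early-stopping time. They go on to derive statistical rates for neural estimators, which we do not consider. Their setting is a special case of ours with $w=1/\varrho$.

The It\^o identity \eqref{eq:u} and the likelihood ratio \eqref{eq:R} below come from this line of work, and we do not claim them as new. Our contributions are the inverse Gaussian representation, the exact profile $\Psi_{\gamma,w}$ with its extremal examples, the two-sided result for score error, and the polynomial step bound.

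\paragraph{The effect of guidance and of its errors.}
Detailed descriptions of guidance are available for Gaussian, Gaussian mixture and one-dimensional models \citep{wu2024,bradley2024,chidambaram2024,pfrommer2026}. An average-case improvement in classifier confidence is proved for general data in \citep{li2025}. Chidambaram et al.\ \citep{chidambaram2024} give a one-dimensional example in which score errors in the tails drive the guided ODE off the support when $\gamma$ is large. Our lower bound uses their idea of hiding the error in a region that guidance visits and training rarely does. Luo et al.\ \citep{luo2026} describe how guidance activates components of the score error through a Helmholtz--Hodge decomposition. Sahu et al.\ \citep{sahu2026} relate the cross-entropy of a classifier to the error of its guidance field.

\paragraph{Tools from other areas.}
We build on the Girsanov analysis of unguided samplers \citep{chen2023} and its formulation through stochastic localization \citep{montanari2023,benton2024}. Describing a pair of distributions by its Neyman--Pearson curve, and bounding that curve through R\'enyi divergences, are familiar devices in differential privacy \citep{dong2022,bun2016}.

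\subsection{Organization}

Section~\ref{sec:background} defines the samplers. Section~\ref{sec:distribution} describes the guided distribution, and Section~\ref{sec:learned} treats learned scores and discretization. Each of these two sections states its results first and then explains the mechanism. Section~\ref{sec:discussion} lists open problems. The proofs are in the appendices.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_{L_q}$ for the $L_q$ norm of a random variable or vector, $\pi_d=\cN(0,I_d)$, and $\Phi$ for the standard normal distribution function. The squared Hellinger distance is $\Hel^2(\mu,\mu')=\int(\sqrt{\dd\mu}-\sqrt{\dd\mu'})^2$, so that $\Hel^2\le\KL$. The letter $C$ denotes a universal constant that may change between lines.

\section{Background}\label{sec:background}

\subsection{Score-based diffusion models}

Put $\lambda_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. For a probability measure $\mu$ on $\R^d$, let $\mu_t$ be the law of $\lambda_tX+\sigma_tZ$, where $(X,Z)\sim\mu\otimes\pi_d$. We call $t$ the noise level. If $x_0\sim\mu_T$ and
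\[
\dd x_t=\big(x_t+2\nabla\log\mu_{T-t}(x_t)\big)\dd t+\sqrt2\,\dd B_t ,
\]
then $x_t\sim\mu_{T-t}$ for all $0\le t<T$.

\subsection{Controllable generation with diffusion guidance}

Let $p^u$ be the unconditional data distribution and $p^c$ the distribution given the target label. Their scores are $S^u_t=\nabla\log p^u_t$ and $S^c_t=\nabla\log p^c_t$. Guided DDPM is the SDE
\begin{equation}\label{eq:sde}
\dd x_t=\big(x_t+2S^\gamma_{T-t}(x_t)\big)\dd t+\sqrt2\,\dd B_t,\qquad S^\gamma_t=\gamma S^c_t-(\gamma-1)S^u_t .
\end{equation}
An implementation uses measurable estimates $\hat S^c,\hat S^u$ and sets $\hat S^\gamma=\gamma\hat S^c-(\gamma-1)\hat S^u$. This includes classifier guidance, where $\hat S^c$ is $\hat S^u$ plus the gradient of a learned log-classifier. Given times $0=t_0<\dots<t_N=T-\delta$ with $\Delta_k=t_{k+1}-t_k$, the exponential integrator considered in \citep{cao2026} is
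\begin{equation}\label{eq:scheme}
\hat x_{t_{k+1}}=e^{\Delta_k}\hat x_{t_k}+2(e^{\Delta_k}-1)\,\hat S^\gamma_{T-t_k}(\hat x_{t_k})+\sqrt{e^{2\Delta_k}-1}\;Z_k ,
\end{equation}
where $\hat x_0,Z_0,Z_1,\dots$ are independent with law $\pi_d$.

\section{Results for the guided distribution}\label{sec:distribution}

\subsection{Summary of main results}

We make one assumption on the data.

\begin{ass}\label{ass:data}
We have $p^u=w\,p^c+(1-w)\,p'$ for some $w\in(0,1)$ and Borel probability measures $p^c,p'$ on $\R^d$. Moreover, $\mom:=\E_{p^c}\norm{X}^2+\E_{p^u}\norm{X}^2<\infty$.
\end{ass}

Here $p'$ collects all the other labels. Put $K=\supp(p^c)$ and $L=\log(1/w)$. For $\gamma\ge1/2$, define
\begin{equation}\label{eq:g}
g_\gamma(a)=\frac{L}{\sqrt{2\pi a^3}}\exp\Big(-\frac{(L-(\gamma-\frac12)a)^2}{2a}\Big),\qquad a>0 .
\end{equation}
This is the inverse Gaussian density of the time at which a Brownian motion with drift $\gamma-\frac12$ first reaches $L$. Its distribution function is
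\[
G_\gamma(a)=\Phi\Big(\frac{(\gamma-\frac12)a-L}{\sqrt a}\Big)+w^{1-2\gamma}\,\Phi\Big(-\frac{(\gamma-\frac12)a+L}{\sqrt a}\Big).
\]

\begin{thm}\label{thm:mixture}
Under Assumption~\ref{ass:data}, the following statements hold.
\begin{enumerate}
\item[(a)] Let $\gamma\ge1/2$. For every $T>0$ and $x_0\in\R^d$, the solution of \eqref{eq:sde} exists on $[0,T)$ and converges almost surely to a point $x_T\in K$. The law of $x_T$ is equivalent to $p^c$.
\item[(b)] Let $\gamma\ge1/2$, $t\ge0$ and $x_0\sim\pi_d$. As $T\to\infty$, the law of $x_{T-t}$ converges in total variation to a law $\nu_{\gamma,t}$. We call $\nu_\gamma:=\nu_{\gamma,0}$ the guided distribution. It satisfies $\nu_1=p^c$.
\item[(c)] There is a Markov kernel $\Gamma$ from $(0,\infty)$ to $\R^d$, not depending on $\gamma$, such that
\[
\nu_\gamma=\int_0^\infty\Gamma(a,\cdot)\,g_\gamma(a)\,\dd a\qquad\text{for all }\gamma\ge1/2 .
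\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:mixture}.
\end{proof}

Parts (a) and (b) define the object of study, and part (c) gives its structure. The geometry of the data enters only through $\Gamma$. The guidance strength enters only through a one-dimensional law that is the same for all data with the same $w$.

For $\gamma\ge1$, we now define the \emph{amplification profile} and an associated exponent:
\begin{equation}\label{eq:Psi}
\Psi(\rho)=\Psi_{\gamma,w}(\rho)=G_\gamma\big(G_1^{-1}(\rho)\big)\quad(0<\rho<1),\qquad
\Lambda=\frac{(\gamma-1)^2}{2\gamma-1}\,\log\frac1w .
\end{equation}
We set $\Psi(0)=0$, and $\Psi(\rho)=1$ for $\rho\ge1$.

\begin{thm}\label{thm:profile}
Let $\gamma\ge1$. Under Assumption~\ref{ass:data}, for every $t\ge0$ and every Borel set $E$,
\begin{equation}\label{eq:profile}
\nu_{\gamma,t}(E)\le\Psi\big(p^c_t(E)\big),\qquad \KL(\nu_{\gamma,t}\,\|\,p^c_t)\le\Lambda .
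\end{equation}
Both bounds are exact. For all $\gamma\ge1$ and $w,\rho\in(0,1)$,
\[
\sup\big\{\nu_\gamma(E):p^c(E)\le\rho\big\}=\Psi(\rho),\qquad \sup\,\KL(\nu_\gamma\,\|\,p^c)=\Lambda ,
\]
where the suprema run over all data with weight $w$ and, in the first case, over all sets $E$. They are unchanged if $p^c$ and $p'$ are required to have disjoint finite supports in $[-1,1]$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:profile}.
\end{proof}

The next result shows that the profile rises from nearly $0$ to nearly $1$ within the window $\log(1/\rho)=\Lambda\pm O(1+\sqrt\Lambda)$.

\begin{prop}\label{prop:shape}
For $\gamma\ge1$, $0<\rho\le e^{-\Lambda}$ and $z>0$,
\[
\Psi(\rho)\le\exp\Big(-\big(\sqrt{\log(1/\rho)}-\sqrt\Lambda\big)^2\Big),\qquad
\Psi\big(e^{-\Lambda+z\sqrt{2\Lambda}}\big)\ge1-z^{-2}.
\]
\end{prop}

\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

\begin{rem}
Guidance can therefore make a set of conditional probability about $e^{-\Lambda}$ typical, but not a set that is much rarer. A uniform bound on the likelihood ratio gives only $\Psi(\rho)\le w^{1-\gamma}\rho$. This is the tangent to $\Psi$ at the origin, and it does not locate the transition. For a label of probability $w=10^{-3}$ and $\gamma=1.5,\,2,\,4$, the factor $w^{1-\gamma}$ is about $32$, $10^3$, $10^9$, whereas $e^\Lambda$ is about $2.4$, $10$, $7\times10^3$.
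\end{rem}

\begin{rem}[DDIM can amplify much more]\label{rem:ddim}
Consider a Gaussian example of the kind used in \citep{bradley2024}. The pair $p^u=\cN(0,1)$, $p^c=\cN(0,w^2)$ satisfies Assumption~\ref{ass:data}. The guided ODE $\dd x_t=(x_t+S^\gamma_{T-t}(x_t))\dd t$ is linear, with a coefficient equal to $\gamma$ times that of the conditional ODE. Its output law therefore tends to $\cN(0,w^{2\gamma})$ as $T\to\infty$. The interval $[-2w^\gamma,2w^\gamma]$ has conditional probability at most $2w^{\gamma-1}$, and probability above $0.95$ under guided DDIM. Since $\Lambda\le(\gamma-1)L/2$, its probability under guided DDPM tends to $0$ as $(\gamma-1)L\to\infty$.
\end{rem}

\subsection{Intuition: guidance as a first-passage problem}\label{sec:reformulation}

We use the signal-to-noise ratio $s(t)=\lambda_t^2/\sigma_t^2$ as time. A state $x$ at noise level $t$ is represented by $y=\lambda_tx/\sigma_t^2$, so that $x=\lambda_t\,y/s(t)$. For a probability measure $\mu$ and $s>0$, define the smooth functions
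\[
\cZ^\mu(s,y)=\int e^{\langle z,y\rangle-s\norm{z}^2/2}\,\mu(\dd z),\qquad m^\mu=\nabla_y\log\cZ^\mu .
\]
Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:tweedie}
\nabla\log\mu_t(x)=\frac{\lambda_t\,m^\mu(s(t),y)-x}{\sigma_t^2},\qquad\text{and we also have}\quad |s'(t)|=\frac{2\lambda_t^2}{\sigma_t^4}.
\end{equation}
We use the superscripts $c$ and $u$ for $\mu=p^c$ and $\mu=p^u$. Under this change of variables the terms linear in $x$ cancel, and \eqref{eq:sde} becomes
\begin{equation}\label{eq:loc}
\dd y_s=\big(\gamma\,m^c-(\gamma-1)\,m^u\big)(s,y_s)\,\dd s+\dd B_s,\qquad s\ge s(T),
\end{equation}
for a new standard Brownian motion $B$. The output is $\lim_{s\to\infty}y_s/s$. The limit $T\to\infty$ corresponds to starting from $y_0=0$.

Now consider the two processes
\begin{equation}\label{eq:uA}
u_s=\log\frac{\cZ^c(s,y_s)}{\cZ^u(s,y_s)},\qquad A_s=\int_0^s\norm{(m^c-m^u)(r,y_r)}^2\,\dd r .
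\end{equation}
The number $we^{u_s}$ is the posterior probability of the target label, so $u_s\le L$. When time is measured by $A$, the process $u$ is a Brownian motion with drift $\gamma-\frac12$. If the classes are disjoint, the posterior tends to one. The total guidance energy $A_\infty$ is then the time this Brownian motion takes to reach $L$, and so has density $g_\gamma$. By Girsanov's theorem, the likelihood ratio between two guidance strengths is a function of this time. Hence the law of the sample given $A_\infty$ does not depend on $\gamma$, and this law is the kernel $\Gamma$. If the classes overlap, we continue the Brownian motion with independent randomness until it reaches $L$.

The Neyman--Pearson lemma now gives \eqref{eq:profile}. It is tight if the final sample reveals $A_\infty$. We arrange this by writing the steps of a random walk into the digits of the data, so that the sampler resolves one step at a time.

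\section{Results for learned scores}\label{sec:learned}

\subsection{Summary of main results}

The step-size condition below is the one used in \citep{benton2024,cao2026}. The score errors are measured only under the distributions seen in training.

\begin{ass}\label{ass:grid}
We have $T\ge1$, $\delta\in(0,1)$, and $\Delta_k\le\kappa\min\{1,T-t_{k+1}\}$ for some $\kappa\in(0,1)$ and all $k$.
\end{ass}

\begin{ass}\label{ass:score}
The estimates satisfy
\[
\sum_{k=0}^{N-1}\Delta_k\Big(\E_{p^u_{T-t_k}}\norm{\hat S^u_{T-t_k}-S^u_{T-t_k}}^2+w\,\E_{p^c_{T-t_k}}\norm{\hat S^c_{T-t_k}-S^c_{T-t_k}}^2\Big)\le\varepsilon^2 .
\]
\end{ass}

The factor $w$ is the weight that the target label receives in a training loss averaged over labels.

\begin{thm}\label{thm:upper}
Suppose that Assumptions~\ref{ass:data}, \ref{ass:grid} and \ref{ass:score} hold. Let $\gamma\ge1$ and $q=1+\gamma\log(1/w)$, and let $\hat\nu$ be the law of the output $\hat x_{t_N}$ of \eqref{eq:scheme}. Then
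\begin{equation}\label{eq:upper}
\Hel^2(\hat\nu,\nu_{\gamma,\delta})\le C\Big\{\Psi\Big(\frac{\gamma^2\varepsilon^2}{w}\Big)+\gamma^2\kappa\,q\,(d+q)\Big(T+\log\frac1\delta\Big)+\gamma^2(d+\mom)\,e^{-2T}\Big\}.
\end{equation}
Moreover, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:support}
\P\Big(\dist(\hat x_{t_N},\lambda_\delta K)>\sigma_\delta\big(\sqrt d+\sqrt{2\Lambda}+\sqrt{2\log(1/\alpha)}\big)\Big)\le2\alpha+2\Hel^2(\hat\nu,\nu_{\gamma,\delta}).
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The last two terms of \eqref{eq:upper} can be made small by increasing $T$ and refining the grid. The first term cannot be improved by more than a universal constant.

\begin{thm}\label{thm:lower}
Let $\gamma\ge1$, $w\in(0,1)$ and $\varepsilon,\ell,D>0$, and let
\[
0<\alpha<(1-e^{-\ell})\;\Psi\Big(\frac{\gamma^2\varepsilon^2}{\ell\,w}\Big).
\]
There are $p^c,p'$ with disjoint finite supports in the unit ball of $\R^2$, and a smooth estimate $\hat S^c$, for which the following holds with $\hat S^u=S^u$. For all large $T$ and small $\delta$ there is $\kappa_0>0$ such that, on every grid satisfying Assumption~\ref{ass:grid} with $\kappa\le\kappa_0$, Assumption~\ref{ass:score} holds and
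\[
\P\big(\dist(\hat x_{t_N},\supp(p^u))>D\big)>\alpha .
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

With $\ell=1$ we may take $\alpha=\frac12\Psi(\gamma^2\varepsilon^2/w)$. The event in Theorem~\ref{thm:lower} has vanishing $\nu_{\gamma,\delta}$-probability as $\delta\to0$, so for small $\delta$ we also get $\Hel^2(\hat\nu,\nu_{\gamma,\delta})\ge\frac13\Psi(\gamma^2\varepsilon^2/w)$. The two theorems therefore match for every $\gamma$, $w$ and $\varepsilon$.

\begin{cor}\label{cor:threshold}
Let $\gamma\ge1$ and $\varepsilon_*^2=\gamma^{-2}w^{\gamma^2/(2\gamma-1)}$. For every $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, with the following properties.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{ass:data} hold, $\delta\in(0,1)$ and $T=C_\alpha+\log(\gamma^2(d+\mom))$. There is a grid with
\[
N\le C_\alpha\,\gamma^2q\,(d+q)\,\big(T+\log(1/\delta)\big)^2
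\]
on which $\Hel^2(\hat\nu,\nu_{\gamma,\delta})\le\alpha$ whenever Assumption~\ref{ass:score} holds with $\varepsilon^2\le\varepsilon_*^2\,e^{-C_\alpha(1+\sqrt\Lambda)}$.
\item[(b)] If $\varepsilon^2\ge\varepsilon_*^2\,e^{C_\alpha(1+\sqrt\Lambda)}$, the failure probability in Theorem~\ref{thm:lower} can be made larger than $1-\alpha$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $\gamma^2\varepsilon_*^2/w=e^{-\Lambda}$. Taking the largest steps allowed by Assumption~\ref{ass:grid} gives $N\le C(T+\log(1/\delta))/\kappa$. Part (a) follows from \eqref{eq:upper} and the first bound of Proposition~\ref{prop:shape}. Part (b) follows from Theorem~\ref{thm:lower} and the second bound, with $\ell$ and $z$ large in terms of $\alpha$.
\end{proof}

The exponential cost cannot be avoided by changing the sampler or the training method while keeping the same target $\nu_\gamma$.

\begin{cor}\label{cor:samples}
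Let $\gamma\ge1$, $w,\rho\in(0,1)$ and $0<\alpha<\Psi(\rho)$. There are two finitely supported labelled distributions on $\R^2$, both with weight $w$, such that any estimator of $\nu_\gamma$ from at most $1/(2w\rho)$ independent labelled samples has expected total variation error at least $\alpha/4$ on one of them.
\end{cor}

\begin{proof}
See Appendix~\ref{app:samples}.
\end{proof}

By Proposition~\ref{prop:shape}, a small constant error thus requires $w^{-\gamma^2/(2\gamma-1)}e^{-O(1+\sqrt\Lambda)}$ samples, even when the data distribution is known to be one of two candidates.

\subsection{Intuition: a two-point example}

Our exact extremal examples have many scales. As $w\to0$, however, the exponent $\gamma^2/(2\gamma-1)$ already appears for $p^c=\delta_1$ and $p'=\delta_0$ on $\R$. Fix $\gamma>1$. Here $m^c=1$, and $m^u\le\frac{w}{1-w}e^{y-s/2}$ is the posterior probability of the target label. While $m^u$ is negligible, \eqref{eq:loc} moves at speed $\gamma$, whereas training paths move at speed $0$ or $1$. This lasts until about $s_*=L/(\gamma-\frac12)$. By then the sampler is in a region whose training probability is roughly $e^{-\gamma^2s_*/2}=w^{\gamma^2/(2\gamma-1)}$.

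Suppose that the unconditional network overlooks the rare class in this region. Precisely, fix a small $\eta>0$, put $s_1=(1-\eta)s_*$, and replace $m^u$ by $0$ on $\mathcal R=\{s\ge s_1,\ y\ge(\gamma-\eta)s\}$. Since $(m^u)^2\le m^u$, the time-integrated score error is at most
\[
\frac w2\int_{s_1}^\infty e^{-(\gamma-1-\eta)^2s/2}\,\dd s=O\big(w^{\gamma^2/(2\gamma-1)-O(\eta)}\big).
\]
With probability tending to one, $|B_s|\le\frac\eta4\max\{s,s_1\}$ for all $s$. On this event $m^u\le2w^{\eta/2}$ up to time $s_1$. So for small $w$ the perturbed process is in $\mathcal R$ at time $s_1$ and never leaves it. Its output is the point $\gamma$ instead of the point $1$: the sample exaggerates the feature that distinguishes its class.

Discretization error behaves differently because it cannot be concentrated on such a rare region. Its $L_q$ norm along unguided paths grows only polynomially in $q$, and with $q\approx\gamma L$ the change to the guided law costs only a constant factor.

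\section{Discussion}\label{sec:discussion}

For guided DDPM, we have found the exact worst-case distribution shift, determined the effect of score error up to universal constants, and shown that polynomially many steps suffice. Several questions remain.

\begin{itemize}
\item \textbf{Deterministic samplers.} Remark~\ref{rem:ddim} shows that DDIM has a different profile. We do not treat its score or discretization errors.
\item \textbf{Guidance schedules.} Theorem~\ref{thm:mixture} uses that $\gamma$ is constant. It would be useful to know the exact profile when $\gamma$ varies with the noise level.
\item \textbf{Beyond the worst case.} Our lower bound places the error adversarially, and trained networks may extrapolate better than this. We also make no claim that the power of $\gamma$ in the step bound is optimal.
\end{itemize}

\newpage
\appendix

\section{Technical lemmas}

Let $\beta$ be a standard one-dimensional Brownian motion and $v\ge0$. The first time $\tau$ at which $\beta_a+va$ reaches a level $l>0$ has density $l(2\pi a^3)^{-1/2}e^{-(l-va)^2/(2a)}$ \citep[Section 3.5.C]{ks1991}. Multiplying this density by $e^{-\theta a}$ gives a multiple of the density for the drift $\sqrt{v^2+2\theta}$. Hence
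\begin{equation}\label{eq:laplace}
\E e^{-\theta\tau}=\exp\big(l\,(v-\sqrt{v^2+2\theta})\big),\qquad\theta\ge-v^2/2 ,
\end{equation}
and this also holds for $l=0$. For $v>0$, the mean of $\tau$ is $l/v$ and its variance is $l/v^3$. From \eqref{eq:g},
\begin{equation}\label{eq:ratio}
\frac{g_\gamma(a)}{g_1(a)}=e^{(\gamma-1)L-\theta_\gamma a},\qquad\theta_\gamma=\frac{\gamma(\gamma-1)}2 .
\end{equation}

\begin{lem}\label{lem:NP}
Let $\gamma\ge1$. The function $\Psi$ is continuous, nondecreasing and concave on $[0,\infty)$. For every measurable $\varphi:(0,\infty)\to[0,1]$, we have $\int\varphi\,g_\gamma\le\Psi(\int\varphi\,g_1)$.
\end{lem}

\begin{proof}
On $(0,1)$, the derivative $\Psi'(\rho)$ is the ratio \eqref{eq:ratio} at $G_1^{-1}(\rho)$. It is positive and nonincreasing, and $\Psi$ has limits $0$ and $1$ at the endpoints. This proves the first claim. For the second, we may assume $\rho=\int\varphi g_1\in(0,1)$. Put $a_0=G_1^{-1}(\rho)$ and integrate the pointwise inequality $(\ind_{(0,a_0]}-\varphi)(g_\gamma-\Psi'(\rho)g_1)\ge0$.
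\end{proof}

The next lemma is a classical inequality \citep{garsia1973}. We include its proof to show that the constant does not depend on the dimension.

\begin{lem}\label{lem:square}
Let $q>1$, and let $(f_j,\cF_j)_{j=0}^n$ be an $\R^d$-valued martingale in $L_{2q}$. Then
\[
\Big\|\sum_{j=1}^n\norm{f_j-f_{j-1}}^2\Big\|_{L_q}\le16\,q\,\norm{f_n}_{L_{2q}}^2 .
\]
\end{lem}

\begin{proof}
Let $V_i=\sum_{j\le i}\norm{f_j-f_{j-1}}^2$ and $f^*=\max_j\norm{f_j}$. Convexity and summation by parts give
\[
V_n^q\le q\sum_jV_j^{q-1}(V_j-V_{j-1})=q\sum_i(V_i^{q-1}-V_{i-1}^{q-1})(V_n-V_{i-1}).
\]
Also, $\E[V_n-V_{i-1}\mid\cF_i]=\E[\norm{f_n-f_{i-1}}^2\mid\cF_i]\le4\E[(f^*)^2\mid\cF_i]$. Therefore $\E V_n^q\le4q\,\E[V_n^{q-1}(f^*)^2]$. The claim follows from H\"older's inequality and Doob's inequality $\norm{f^*}_{L_{2q}}\le2\norm{f_n}_{L_{2q}}$.
\end{proof}

The last lemma replaces the usual Girsanov bound on the KL divergence. The truncation at $1$ is what allows us to apply Lemma~\ref{lem:NP} to the score error.

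\begin{lem}\label{lem:hellinger}
Let $M$ be a continuous local martingale with $M_0=0$ and quadratic variation $V$, and let $R=e^{M-V/2}$. If $\E R_t=1$, then $\E(1-\sqrt{R_t})^2\le5\,\E\min\{V_t,1\}$.
\end{lem}

\begin{proof}
Let $f(r)=1/(1+r)$. Since $(1-\sqrt r)^2\le(1-r)^2/(1+r)=r-3+4f(r)$, the left side is at most $4(\E f(R_t)-\frac12)$. By It\^o's formula, the drift of the bounded process $f(R)$ is $R^2(1+R)^{-3}\dd V\le\frac4{27}\dd V$. Let $\sigma$ be the minimum of $t$ and the first time that $V$ reaches $1$. Then $\E f(R_\sigma)\le\frac12+\frac4{27}\E\min\{V_t,1\}$. Finally, $f(R_t)\le f(R_\sigma)+\ind\{V_t\ge1\}$, and $4(1+\frac4{27})\le5$.
\end{proof}

\section{Proofs for the guided distribution}

\subsection{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}

\paragraph{Setup.}
Under a probability $\P^u$, let $Y\in\{0,1\}$ with $\P^u(Y=1)=w$. Let $X$ have law $p^c$ given $Y=1$ and law $p'$ given $Y=0$. Let $W$ and $\beta$ be Brownian motions in $\R^d$ and $\R$, independent of each other and of $(X,Y)$. Put
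\[
y_s=sX+W_s,\qquad\P^c=\P^u(\,\cdot\mid Y=1)\le\P^u/w ,
\]
and let $(\cF_s)$ be the filtration generated by $y$. Note that $y_s/s\to X$.

We use the following standard facts for $\mu\in\{c,u\}$ \citep[Chapter 7]{ls2001}. Under $\P^\mu$, the law of $(y_r)_{r\le s}$ has density $\cZ^\mu(s,y_s)>0$ with respect to Wiener measure. We have $\E^\mu[X\mid\cF_s]=m^\mu(s,y_s)$, and $B^\mu_s=y_s-\int_0^sm^\mu\,\dd r$ is an $(\cF_s)$-Brownian motion. The state $\lambda_ty_{s(t)}/s(t)$ at noise level $t$ has law $p^\mu_t$. By backward martingale convergence and Blumenthal's zero-one law, $\cZ^\mu(s,y_s)\to1$ as $s\to0$ under Wiener measure, and hence under $\P^c$ and $\P^u$.

Define $u$ and $A$ by \eqref{eq:uA}. Then $u_0=0$, and $we^{u_s}=\P^u(Y=1\mid\cF_s)$ by Bayes' rule, so $u_s\le L$. The moment assumption gives $\E^cA_s<\infty$. Since $\partial_s\cZ^\mu+\frac12\Delta\cZ^\mu=0$, It\^o's formula yields $\dd\log\cZ^\mu=\langle m^\mu,\dd y\rangle-\frac12\norm{m^\mu}^2\dd s$. Subtracting the two identities gives
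\begin{equation}\label{eq:u}
u_s=M_s+\tfrac12A_s,\qquad M_s=\int_0^s\langle m^c-m^u,\dd B^c\rangle,\qquad\langle M\rangle=A .
\end{equation}
Thus $\E^cA_s=2\E^cu_s\le2L$. It follows that $M$ is bounded in $L_2(\P^c)$, and that the finite limits $A_\infty$ and $u_\infty\le L$ exist $\P^c$-almost surely. Define
\[
\tau=A_\infty+\inf\{a\ge0:\beta_a+a/2=L-u_\infty\}.
\]
The second term has conditional mean $2(L-u_\infty)$ given $\cF_\infty$. Together with \eqref{eq:u}, this gives
\begin{equation}\label{eq:remaining}
\E^c[\tau-A_s\mid\cF_s]=2(L-u_s).
\end{equation}

\paragraph{Change of measure.}
For $\gamma\ge1/2$, consider the positive local martingale
\begin{equation}\label{eq:R}
R^\gamma_s=\exp\Big((\gamma-1)M_s-\frac{(\gamma-1)^2}2A_s\Big)=\exp\big((\gamma-1)u_s-\theta_\gamma A_s\big).
\end{equation}
Since $\sqrt{1/4+2\theta_\gamma}=\gamma-\frac12$, formula \eqref{eq:laplace} with $l=L-u_\infty$ gives
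\begin{equation}\label{eq:condR}
\E^c\big[e^{(\gamma-1)L-\theta_\gamma\tau}\mid\cF_\infty\big]=R^\gamma_\infty .
\end{equation}
For $\gamma\ge1$, the process $R^\gamma$ is bounded by $w^{1-\gamma}$, so $\E^cR^\gamma_\infty=1$. Hence $\E^ce^{-\theta_\gamma\tau}=e^{-(\gamma-1)L}=\int e^{-\theta_\gamma a}g_1(a)\dd a$. As $\gamma$ ranges over $[1,\infty)$, $\theta_\gamma$ ranges over $[0,\infty)$. By uniqueness of Laplace transforms, $\tau$ has density $g_1$ under $\P^c$.

For every $\gamma\ge1/2$, we may therefore define a probability measure equivalent to $\P^c$ by
\begin{equation}\label{eq:Q}
\dd\Q^\gamma=\frac{g_\gamma(\tau)}{g_1(\tau)}\,\dd\P^c .
\end{equation}
By \eqref{eq:ratio} and \eqref{eq:condR}, its density on $\cF_\infty$ is $R^\gamma_\infty$. In particular $\E^cR^\gamma_\infty=1$, so $R^\gamma$ is a uniformly integrable martingale. By Girsanov's theorem, $B^c-(\gamma-1)\int(m^c-m^u)\dd s$ is a $\Q^\gamma$-Brownian motion. That is, under $\Q^\gamma$ the process $y$ solves \eqref{eq:loc} from $y_0=0$. Moreover, $y_s/s\to X$, and the law of $X$ is equivalent to $p^c$.

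\paragraph{Part (a).}
Fix $s_0>0$ and a starting point $y^0$. Reweight $p^u$, $p^c$ and $p'$ by $e^{\langle z,y^0\rangle-s_0\norm z^2/2}$ and normalize. The new measures satisfy Assumption~\ref{ass:data} with weight $w\cZ^c(s_0,y^0)/\cZ^u(s_0,y^0)\in(0,1)$. Their posterior means are $m^\mu(s_0+s,y^0+y)$. The construction above, applied to them, gives a solution of \eqref{eq:loc} on $[s_0,\infty)$ started from $y^0$. Along it, $y_s/s$ converges to a limit whose law is equivalent to $p^c$. The drift is locally Lipschitz on $[s_0,\infty)\times\R^d$, so the solution is unique. This proves (a).

\paragraph{Part (b).}
Let $\nu_{\gamma,t}$ be the $\Q^\gamma$-law of $\lambda_ty_{s(t)}/s(t)$ for $t>0$, and of $X$ for $t=0$. By uniqueness, the solution of \eqref{eq:sde} started from $\nu_{\gamma,T}$ has law $\nu_{\gamma,t}$ at time $T-t$. The $\Q^\gamma$-law of $(y_r)_{r\le s}$ has density $\cZ^c(s,y_s)R^\gamma_s$ with respect to Wiener measure. As $s\to0$, this density tends to $1$ almost surely, and hence in $L_1$ by Scheff\'e's lemma. So the total variation distance from $\nu_{\gamma,T}$ to $\cN(0,\sigma_T^2I_d)$, and therefore to $\pi_d$, tends to $0$ as $T\to\infty$. The data-processing inequality gives the convergence in (b), and $\Q^1=\P^c$ gives $\nu_1=p^c$.

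\paragraph{Part (c).}
Let $\Gamma(a,\cdot)=\P^c(X\in\cdot\mid\tau=a)$. The formula follows from \eqref{eq:Q}. \qed

\subsection{Proof of Theorem~\ref{thm:profile}}\label{app:profile}

Let $\varphi$ be any random variable with values in $[0,1]$. Applying Lemma~\ref{lem:NP} to $\E^c[\varphi\mid\tau=a]$ gives
\begin{equation}\label{eq:transfer}
\E_{\Q^\gamma}\varphi\le\Psi(\E^c\varphi).
\end{equation}
Also, $\KL(\Q^\gamma\|\P^c)=(\gamma-1)L-\theta_\gamma L/(\gamma-\frac12)=\Lambda$. These two facts imply \eqref{eq:profile}. For exactness we use the following lemma, which is proved in Appendix~\ref{app:extremal}.

\begin{lem}\label{lem:extremal}
For each $w\in(0,1)$, there are a sequence of pairs $(p^c,p')$ with disjoint finite supports in $[-1,1]$, indexed by $k$, and functions $a_k$, such that $\E^c\min\{1,|a_k(X)-\tau|\}\to0$ as $k\to\infty$.
\end{lem}

Since $\Q^\gamma\le w^{1-\gamma}\P^c$, the same convergence holds under $\Q^\gamma$, where $\tau$ has density $g_\gamma$. So for every $\gamma\ge1$, the image of $\nu_\gamma$ under $a_k$ converges weakly to the law with density $g_\gamma$. Fix $0<a<G_1^{-1}(\rho)$ and let $E_k=\{x:a_k(x)\le a\}$. Then $p^c(E_k)\to G_1(a)<\rho$ and $\nu_\gamma(E_k)\to G_\gamma(a)$. Letting $a\uparrow G_1^{-1}(\rho)$ gives the first supremum. By data processing and weak lower semicontinuity of the KL divergence, $\liminf_k\KL(\nu_\gamma\|p^c)\ge\KL(g_\gamma\|g_1)=\Lambda$. This gives the second. \qed

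\subsection{Proof of Lemma~\ref{lem:extremal}}\label{app:extremal}

\paragraph{Construction.}
Fix an integer $k\ge1$ and put $h=L/k$. Under $\P^u$, let $\xi_1,\dots,\xi_n$ be independent signs with $\P^u(\xi_j=1)=1/(1+e^h)$, so that $\E^ue^{h\xi_j}=1$. Let $J$ be the first $j$ with $\xi_1+\dots+\xi_j=k$, or $n$ if there is none. Put $U_i=h\sum_{j\le\min\{i,J\}}\xi_j$. Then $e^{U_i}$ is a martingale with mean $1$, bounded by $1/w$. Given $\xi$, let $Y=1$ with probability $we^{U_n}$. Thus
\[
\P^u(Y=1)=w,\qquad\P^u(Y=1\mid\xi_1,\dots,\xi_i)=we^{U_i}.
\]
Under $\P^c$, the walk steps upward with probability $e^h/(1+e^h)>1/2$ until time $J$. We can therefore fix $n$ so large that $\P^c(U_n\ne L)\le1/k$. For $r\in(0,1/4)$, define
\[
X=\sum_{j=1}^nr^j\xi_j+r^{n+1}Y\in[-1,1].
\]
The point $X$ determines $(\xi,Y)$. So the two classes have disjoint finite supports, and we may define $a_k(X)=h^2J$. We now let $r\to0$ with $k$ and $n$ fixed. Convergence in $\P^u$-probability implies convergence in $\P^c$-probability.

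\paragraph{Step 1: the digits are resolved one at a time.}
Let $s_0=0$ and $s_i=r^{-2i-1}$ for $1\le i\le n$. Given $y_{s_i}$ with $i\ge1$, the posterior weight of an atom $x$ is proportional to
\[
p^u(\{x\})\exp\Big(-\tfrac12\big|\sqrt{s_i}\,(X-x)+W_{s_i}/\sqrt{s_i}\,\big|^2\Big).
\]
If $x$ has the same first $i$ signs as $X$, then $\sqrt{s_i}\,|X-x|=O(r^{1/2})$. Otherwise $\sqrt{s_i}\,|X-x|\ge r^{-1/2}$. The prior weights do not depend on $r$, and $W_{s_i}/\sqrt{s_i}$ is standard normal. So the posterior of $(\xi,Y)$ converges in probability to its conditional law given $\xi_1,\dots,\xi_i$. In particular,
\begin{equation}\label{eq:digits}
u_{s_i}\to U_i\quad\text{in probability},\qquad 0\le i\le n .
\end{equation}

\paragraph{Step 2: $u$ moves little between these times.}
Under $\P^u$, the process $f_s=e^{u_s}$ is a martingale bounded by $1/w$. On $[s_i,s_{i+1}]$, the processes $(f_s-e^hf_{s_i})_+$ and $(e^{-h}f_{s_i}-f_s)_+$ are submartingales. Their terminal values tend to $0$ in $L_1$, by \eqref{eq:digits} and $|U_{i+1}-U_i|\le h$. By Doob's inequality, their suprema tend to $0$ in probability. Since $f_{s_i}\to e^{U_i}\ge e^{-nh}$, the event
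\[
\mathcal E=\Big\{\max_{i<n}\ \sup_{s_i\le s\le s_{i+1}}|u_s-u_{s_i}|\le2h\Big\}
\]
has probability tending to $1$.

\paragraph{Step 3: $J$ measures the guidance energy.}
Let $\phi_s=u_s-u_{s_i}$ for $s\in(s_i,s_{i+1}]$. By It\^o's formula and \eqref{eq:u},
\[
\sum_{i<n}(u_{s_{i+1}}-u_{s_i})^2-A_{s_n}=2\int_0^{s_n}\phi\,\dd M+\int_0^{s_n}\phi\,\dd A .
\]
On $\mathcal E$, we may replace $\phi$ by $\phi\,\ind\{|\phi|\le2h\}$. After this replacement, the right side has $L_1(\P^c)$ norm at most $4h(\sqrt{2L}+L)$, because $\E^cA_\infty\le2L$. By \eqref{eq:digits}, the sum on the left tends to $h^2J$ in probability. By \eqref{eq:remaining} and \eqref{eq:digits},
\[
\limsup_{r\to0}\E^c\min\{1,\tau-A_{s_n}\}\le\E^c\min\{1,2(L-U_n)\}\le1/k .
\]
Altogether,
\[
\limsup_{r\to0}\E^c\min\{1,|h^2J-\tau|\}\le\frac{4L(\sqrt{2L}+L)+1}{k}.
\]
Choosing $r$ small enough for each $k$ proves the lemma. \qed

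\subsection{Proof of Proposition~\ref{prop:shape}}\label{app:shape}

If $\gamma=1$, then $\Psi(\rho)=\min\{\rho,1\}$ and $\Lambda=0$, and both claims hold. Let $\gamma>1$, $v=\gamma-\frac12$ and $F=\log(g_\gamma/g_1)$. Under $g_\gamma$, the function $F$ has mean $\Lambda$ and variance
\[
\frac{\theta_\gamma^2L}{v^3}=\frac{2\gamma^2}{(2\gamma-1)^2}\,\Lambda\le2\Lambda .
\]
By Chebyshev's inequality, the set $\{F\ge\Lambda-z\sqrt{2\Lambda}\}$ has $g_\gamma$-probability at least $1-z^{-2}$. Its $g_1$-probability is at most $e^{-\Lambda+z\sqrt{2\Lambda}}$. Lemma~\ref{lem:NP} gives the second claim.

For $b\ge0$, formula \eqref{eq:laplace} and the inequality $\sqrt{1+x}\ge1+x/2-x^2/8$ for $x\ge0$ give
\[
\log\int e^{(1+b)F}g_1=b(\gamma-1)L+L\Big(v-\sqrt{v^2+2b\theta_\gamma}\Big)\le b\Lambda+b^2\Lambda .
\]
By H\"older's inequality, $\Psi(\rho)\le e^{b\Lambda}\rho^{b/(1+b)}$. The choice $1+b=\sqrt{\log(1/\rho)/\Lambda}$ gives the first claim. \qed

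\section{Proofs for learned scores}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

On the space of Appendix~\ref{app:mixture}, let $x_t=\lambda_{T-t}\,y_{s(T-t)}/s(T-t)$ for $0\le t\le t_N$. Under $\Q^\gamma$, this process solves \eqref{eq:sde} from $x_0\sim\nu_{\gamma,T}$. For $\mu\in\{c,u\}$, put
\[
\cD^\mu=\sum_k\int_{t_k}^{t_{k+1}}\norm{S^\mu_{T-t}(x_t)-S^\mu_{T-t_k}(x_{t_k})}^2\,\dd t .
\]
The following lemma is proved in Appendix~\ref{app:disc}.

\begin{lem}\label{lem:disc}
Under Assumption~\ref{ass:grid}, for every $q>1$ we have $\norm{\cD^\mu}_{L_q(\P^\mu)}\le C\kappa\,q(d+q)(T+\log(1/\delta))$.
\end{lem}

Let $\tilde\nu$ be the output law of \eqref{eq:scheme} when it is started from $\nu_{\gamma,T}$ instead of $\pi_d$. The scheme records, at the grid points, the solution of the SDE with drift $x_t+2\hat S^\gamma_{T-t_k}(x_{t_k})$ on $[t_k,t_{k+1})$. This drift and the drift of \eqref{eq:sde} are square integrable on $[0,t_N]$ along every continuous path. Both path laws are therefore equivalent to the driftless law with the same start, with densities given by Girsanov's formula \citep[Theorem 7.7]{ls2001}. Hence the density of the scheme's path law with respect to the exact one is a stochastic exponential with mean one, whose exponent has quadratic variation
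\[
V=2\sum_k\int_{t_k}^{t_{k+1}}\norm{S^\gamma_{T-t}(x_t)-\hat S^\gamma_{T-t_k}(x_{t_k})}^2\dd t\le4V_0+8\gamma^2(\cD^c+\cD^u).
\]
Here $V_0=\sum_k\Delta_k\norm{(\hat S^\gamma_{T-t_k}-S^\gamma_{T-t_k})(x_{t_k})}^2$. By Lemma~\ref{lem:hellinger} and data processing,
\begin{equation}\label{eq:split}
\Hel^2(\tilde\nu,\nu_{\gamma,\delta})\le20\,\E_{\Q^\gamma}\min\{V_0,1\}+40\gamma^2\,\E_{\Q^\gamma}(\cD^c+\cD^u).
\end{equation}

\paragraph{Score error.}
Since $p^c_t\le p^u_t/w$, Assumption~\ref{ass:score} gives $\E^cV_0\le2\gamma^2\varepsilon^2/w$. By \eqref{eq:transfer} and concavity of $\Psi$,
\[
\E_{\Q^\gamma}\min\{V_0,1\}\le\Psi(2\gamma^2\varepsilon^2/w)\le2\Psi(\gamma^2\varepsilon^2/w).
\]

\paragraph{Discretization error.}
For both $\mu\in\{c,u\}$ we have $\Q^\gamma\le e^{\gamma L}\P^\mu$. With $q=1+\gamma L$, it follows that
\[
\E_{\Q^\gamma}\cD^\mu\le\norm{\cD^\mu}_{L_q(\Q^\gamma)}\le e\,\norm{\cD^\mu}_{L_q(\P^\mu)} .
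\]
Lemma~\ref{lem:disc} bounds the right side.

\paragraph{Initialization error.}
By data processing and the triangle inequality,
\[
\Hel^2(\hat\nu,\tilde\nu)\le\Hel^2(\pi_d,\nu_{\gamma,T})\le2\KL(p^c_T\|\pi_d)+2\KL(p^c_T\|\nu_{\gamma,T}).
\]
By convexity and the formula for Gaussian measures, $\KL(p^c_T\|\pi_d)\le\frac12e^{-2T}(d+\mom)$ for $T\ge1$. Put $s=s(T)\le2e^{-2T}$. By \eqref{eq:R} and \eqref{eq:u},
\[
\KL(p^c_T\|\nu_{\gamma,T})\le-\E^c\log R^\gamma_s=(\gamma-1)^2\,\E^cu_s=(\gamma-1)^2\,\KL(p^c_T\|p^u_T).
\]
By joint convexity, the last divergence is at most $\frac s2\E\norm{X-X'}^2\le s\,\mom$, where $(X,X')\sim p^c\otimes p^u$. Combining these three estimates with \eqref{eq:split} and the triangle inequality proves \eqref{eq:upper}.

\paragraph{Distance to the support.}
Let $z=\sqrt{2\Lambda}+\sqrt{2\log(1/\alpha)}$ and $E=\{x:\dist(x,\lambda_\delta K)>\sigma_\delta(\sqrt d+z)\}$. Gaussian concentration gives $p^c_\delta(E)\le e^{-z^2/2}$. By Theorem~\ref{thm:profile} and Proposition~\ref{prop:shape}, $\nu_{\gamma,\delta}(E)\le\alpha$. Now \eqref{eq:support} follows from $\sqrt{\hat\nu(E)}\le\sqrt{\nu_{\gamma,\delta}(E)}+\Hel(\hat\nu,\nu_{\gamma,\delta})$. \qed

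\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first work with the continuous-time process \eqref{eq:loc} started from $y_0=0$. We pass to the scheme at the end.

\paragraph{The data.}
Let $\rho=\min\{1,\gamma^2\varepsilon^2/(\ell w)\}$. By Theorem~\ref{thm:profile} and continuity of $\Psi$, there are classes with disjoint finite supports in $[-1,1]$ and a set $E\subseteq K$ such that
\[
p^c(E)<\rho,\qquad(1-e^{-\ell})\,\nu_\gamma(E)>\alpha .
\]
Embed the data in $\R\times\{0\}$ and write $y=(y^{(1)},y^{(2)})$. Then $m^c$ and $m^u$ depend only on $(s,y^{(1)})$, and their second coordinates vanish. Let $\chi:\R\to[0,1]$ be smooth and compactly supported, equal to $1$ near $E$ and to $0$ near all other atoms. Fix $\rho'\in(p^c(E),\rho)$. Since $y_s/s\to X$ under both $\P^c$ and $\Q^\gamma$, we can choose $s_1$ so large that
\begin{equation}\label{eq:gate}
\E^c\chi(y^{(1)}_s/s)^2\le\rho'\ \text{ for all }s\ge s_1,\qquad(1-e^{-\ell})\,\Q^\gamma(\mathcal G)>\alpha ,
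\end{equation}
where $\mathcal G=\{\chi(y^{(1)}_s/s)=1\text{ for all }s\ge s_1\}$.

\paragraph{The estimate.}
Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For parameters $r>0$ and $s_2\ge s_1$, put $b=b_1+b_2$, where
\[
b_1(s,v)=\partial_v\log\big(e^{-\ell}+(1-e^{-\ell})e^{rv-r^2s/2}\big),\qquad
b_2(s,v)=(D+1)\,\psi(s-s_2)\,\psi\Big(\frac{4v}{rs}-1\Big).
\]
The function $b_1\in[0,r]$ is the posterior mean $m^\mu$ for $\mu=e^{-\ell}\delta_0+(1-e^{-\ell})\delta_r$. It moves the sample slightly off the axis, and $b_2$ then carries it far away. Define $\hat S^c$ by \eqref{eq:tweedie}, with $m^c$ replaced by
\[
\hat m^c(s,y)=m^c(s,y)+\gamma^{-1}\,\chi(y^{(1)}/s)\,b(s,y^{(2)})\,(0,1).
\]

\paragraph{The training error.}
Under $\P^c$, the coordinate $y^{(2)}$ is a standard Brownian motion $W'$ independent of $y^{(1)}$. By \eqref{eq:tweedie},
\begin{equation}\label{eq:loss}
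w\int_0^\infty\E_{p^c_t}\norm{\hat S^c_t-S^c_t}^2\dd t=\frac{w}{2\gamma^2}\int_0^\infty\E^c\big[\chi(y^{(1)}_s/s)^2\big]\,\E\big[b(s,W'_s)^2\big]\dd s .
\end{equation}
It\^o's formula gives
\[
\int_0^sb_1\,\dd W'-\frac12\int_0^sb_1^2\,\dd s'=\log\big(e^{-\ell}+(1-e^{-\ell})e^{rW'_s-r^2s/2}\big)\ge-\ell ,
\]
so $\int_0^\infty\E b_1^2\,\dd s\le2\ell$. The function $b_2$ vanishes unless $s>s_2$ and $v>rs/4$. Hence
\[
\int_0^\infty\E b_2^2\,\dd s\le\zeta^2:=(D+1)^2\int_{s_2}^\infty e^{-r^2s/32}\,\dd s .
\]
By \eqref{eq:gate}, the integral on the right of \eqref{eq:loss} is at most $r^2s_1+\rho'(\sqrt{2\ell}+\zeta)^2$. Choose first $r$ small and then $s_2$ large, so that this bound is less than $2\ell\rho$ and
\begin{equation}\label{eq:choice}
\big(1-e^{-\ell}-r\sqrt{s_1}\big)\,\Q^\gamma(\mathcal G)>\alpha .
\end{equation}
Then \eqref{eq:loss} is strictly less than $w\ell\rho/\gamma^2\le\varepsilon^2$.

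\paragraph{The perturbed process leaves the support.}
Replace $m^c$ by $\hat m^c$ in \eqref{eq:loc}. The first coordinate keeps its $\Q^\gamma$-law and is independent of $B^{(2)}$. The second coordinate solves
\[
\dd y^{(2)}_s=\chi(y^{(1)}_s/s)\,b(s,y^{(2)}_s)\,\dd s+\dd B^{(2)}_s .
\]
Let $v$ and $\underline v$ start from $0$, be driven by $B^{(2)}$, and have drifts $b$ and $b_1$ respectively. Condition on a path $y^{(1)}\in\mathcal G$. The drift functions of $y^{(2)}$ and $v$ differ by at most $r$ before time $s_1$, and agree afterwards. By Girsanov's theorem and Pinsker's inequality, the two path laws are within $r\sqrt{s_1}$ in total variation.

The process $\underline v$ has the law of $sX'+W'_s$, where $X'\sim e^{-\ell}\delta_0+(1-e^{-\ell})\delta_r$ is independent of $W'$. So $\underline v_s/s\to r$ with probability $1-e^{-\ell}$. Since $b\ge b_1$ and $b_1$ is Lipschitz, the comparison theorem \citep[Proposition 5.2.18]{ks1991} gives $v\ge\underline v$. On the event $\underline v_s/s\to r$, we thus have $v_s\ge rs/2$, and hence $b(s,v_s)\ge D+1$, for all large $s$. By \eqref{eq:choice},
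\[
\P\Big(\liminf_{s\to\infty}y^{(2)}_s/s\ge D+1\Big)>\alpha .
\]
Consequently there is $\alpha'>\alpha$ such that, for all small $\delta$, the state $\lambda_\delta y_{s(\delta)}/s(\delta)$ has second coordinate greater than $D$ with probability at least $\alpha'$.

\paragraph{Passing to the scheme.}
The perturbed drift in the $y$ variables is bounded. By Girsanov's theorem, the law of the state at noise level $T$ therefore tends to $\pi_d$ in total variation as $T\to\infty$. So for all large $T$, starting from $\pi_d$ at noise level $T$ changes the last probability by less than $(\alpha'-\alpha)/2$.

Fix such $T$ and $\delta$. On $[0,T-\delta]$, the perturbed drift in the $x$ variables is smooth, and globally Lipschitz in $x$ uniformly in time. By the usual Gr\"onwall argument, the output of \eqref{eq:scheme} converges in law to that of the SDE as the mesh tends to $0$. The set of points with second coordinate greater than $D$ is open, and each of its points is at distance more than $D$ from $\supp(p^u)$. Its probability therefore exceeds $\alpha$ on all sufficiently fine grids. Finally, the sum in Assumption~\ref{ass:score} is a Riemann sum of a continuous function on $[\delta,T]$ whose integral is less than $\varepsilon^2$. So that assumption also holds on all sufficiently fine grids. \qed

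\subsection{Proof of Corollary~\ref{cor:samples}}\label{app:samples}

Choose $a$ with $G_1(a)<\rho$ and $G_\gamma(a)>\alpha$. In the construction of Appendix~\ref{app:extremal}, replace $X$ by
\[
X^\pm=\big(X,\ \pm r^{n+1}\,\ind\{Y=1,\ h^2J\le a\}\big)\in\R^2 .
\]
The two distance estimates in Step 1 remain valid, and the rest of that proof does not use the locations of the atoms. So the conclusion of Lemma~\ref{lem:extremal} holds for each sign.

For large $k$, the event in the indicator has $\P^c$-probability less than $\rho$. The two labelled distributions are then within $w\rho$ in total variation. The guided distribution for $X^+$ gives mass more than $\alpha$ to the open upper half-plane, and the one for $X^-$ gives it mass $0$. With at most $1/(2w\rho)$ samples, the two laws of the training set are within $1/2$ in total variation. By the triangle inequality, the expected errors of any estimator on the two distributions sum to at least $\alpha(1-\frac12)$. \qed

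\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

We work under $\P^\mu$ and abbreviate $S(t)=S^\mu_{T-t}(x_t)$. With $s=s(T-t)$, formula \eqref{eq:tweedie} gives
\[
f_t:=\lambda_{T-t}\,S(t)=s\,m^\mu(s,y_s)-y_s=-\E^\mu[W_s\mid\cF_s].
\]
The increments of $W$ after time $s$ are independent of $\cF_s$, so $f$ is a martingale. For $Z\sim\pi_d$ and a positive integer $j$, we have $\E\norm Z^{2j}=d(d+2)\cdots(d+2j-2)$. Hence $\norm Z_{L_{2q}}^2\le d+2q$, and Jensen's inequality gives
\begin{equation}\label{eq:moment}
\norm{S(t)}_{L_{2q}}^2\le(d+2q)/\sigma_{T-t}^2 .
\end{equation}
For $t\in[t_k,t_{k+1}]$, we have $S(t)-S(t_k)=\lambda_{T-t}^{-1}(f_t-f_{t_k})+(e^{-(t-t_k)}-1)S(t_k)$. Therefore $\cD^\mu\le2\,\mathrm I+2\,\mathrm{II}$, where
\[
\mathrm I=\sum_k\int_{t_k}^{t_{k+1}}\lambda_{T-t}^{-2}\,\norm{f_t-f_{t_k}}^2\,\dd t,\qquad\mathrm{II}=\sum_k\Delta_k^3\,\norm{S(t_k)}^2 .
\]
Since $\sigma_t^2\ge\frac12\min\{1,t\}$, Assumption~\ref{ass:grid} and \eqref{eq:moment} give $\norm{\mathrm{II}}_{L_q}\le2\kappa^2T(d+2q)$.

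To bound $\mathrm I$, group the indices $k$ into blocks according to which of the intervals $[j,j+1)$ or $[2^{-j},2^{1-j})$, $j\ge1$, contains $T-t_{k+1}$. There are at most $2(T+\log(1/\delta))$ nonempty blocks. Fix a block $\mathcal B$, and let $\bar t$ be the smallest value of $T-t_{k+1}$ in it. For $k\in\mathcal B$ and $t\in[t_k,t_{k+1}]$, we have $\Delta_k\le4\kappa\sigma_{\bar t}^2$ and $T-t\le\bar t+2$. So the block contributes at most
\[
4e^4\kappa\,\frac{\sigma_{\bar t}^2}{\lambda_{\bar t}^2}\int_0^1\sum_{k\in\mathcal B}\norm{f_{t_k+v\Delta_k}-f_{t_k}}^2\,\dd v .
\]
For fixed $v$, the sum consists of squared increments of $f$ over non-overlapping intervals that end by time $T-\bar t$. By Lemma~\ref{lem:square} and \eqref{eq:moment}, its $L_q$ norm is at most $16q(d+2q)\lambda_{\bar t}^2/\sigma_{\bar t}^2$. By Minkowski's inequality, each block contributes at most $C\kappa\,q(d+q)$ to $\norm{\mathrm I}_{L_q}$. Summing over the blocks completes the proof. \qed

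\end{document}
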